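# How far can semidefinite relaxations improve the Donath–Hoffman bound?

Claude

*Autonomous unpublished manuscript*

**Abstract** The Donath–Hoffman eigenvalue bound for minimum graph partitioning has been strengthened by semidefinite programming several times. We determine the largest possible gain of the standard strengthenings. Consider a graph with non-negative edge weights of total weight $w$, arbitrary prescribed part sizes, and Donath–Hoffman bound $\delta$. We prove that the two semidefinite bounds of Povh, the vector lifting bound of Wolkowicz and Zhao (without sign constraints) and the matrix lifting bound of Sotirov (without cutting planes) are all at most $2\delta-\delta^2/w$. Povh's stronger bound attains this value on stars, and already his weaker bound can come arbitrarily close to $2\delta$. The estimate extends to the doubly nonnegative vector lifting bound when the parts have equal sizes. If two sizes differ by at least two, no multiple of $\delta$ bounds that relaxation. We also show that Povh's conjecture on the equality of his bound and the Wolkowicz–Zhao bound is true for two parts and false in general.

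**Keywords** Graph partitioning problem · Eigenvalue bound · Semidefinite programming · Doubly nonnegative relaxation · Schur–Horn theorem

**Mathematics Subject Classification** 90C22 · 90C27 · 05C50 · 15A42

## 1 Introduction

Let $G$ be a graph on the vertices $1,\dots,n$ with edge weights $a_{ij}\ge0$, total weight $w=\sum_{i<j}a_{ij}>0$ and Laplacian matrix $L$. Let $m_1\ge\dots\ge m_k\ge1$ be integers with sum $n$, where $k\ge2$. The Graph partitioning problem (GPP) asks for a partition of the vertices into parts of these sizes which cuts edges of least total weight. The problem is NP-hard, and its classical lower bound is that of Donath and Hoffman [4],

$$OPT_{DH}=\sup\Big\{\frac12\sum_{c=1}^k m_c\,\mu_c\big(L+\mathrm{Diag}(d)\big):\ d\in\mathbb R^n,\ \sum_i d_i=0\Big\},\tag{1}$$

where $\mu_1\le\mu_2\le\cdots$ denote the eigenvalues.

Boppana [2] and Rendl and Wolkowicz [12] improved this bound by projection. Alizadeh [1] wrote (1) as a semidefinite program, and Karisch and Rendl [7] gave a sequence of stronger programs for parts of equal size. For arbitrary sizes, Wolkowicz and Zhao [18] proposed a vector lifting relaxation of order $kn+1$, and Sotirov [14] a matrix lifting relaxation of order $n$.

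Povh [11] obtained (1) from a semidefinite program of order $kn$. Adding one equation to it gives his bound $OPT_{\rm new1}$, and adding further equations gives $OPT_{\rm new2}$. On his test graphs $OPT_{\rm new2}$ exceeds $OPT_{DH}$ by 17 to 32 percent. He conjectured that it equals the bound of Wolkowicz and Zhao.

These relaxations are compared in [3, 7, 13, 14, 15, 17]. The results there say that one bound dominates or equals another, or evaluate the bounds on particular graphs. We ask a different question: *how much can be gained over (1) on any graph at all?* We know of no earlier estimate of this kind. The distance to the optimum does not limit the gain, since the ratio of $OPT_{GPP}$ to $OPT_{DH}$ can be of order $n$, or infinite.

We obtain the following results, all for non-negative weights.

- In Sect. 3 we prove that for every graph and all part sizes
$$OPT_{DH}\le OPT_{\rm new1}\le OPT_{\rm new2}\le 2\,OPT_{DH}-\frac{OPT_{DH}^2}{w}.\tag{2}$$
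The upper estimate also holds for the relaxation of [18] without sign constraints and for that of [14] without cutting planes. For equal sizes it holds for the bounds of [2, 12].
- In Sect. 4 we show that a star gives equality on the right of (2) for every size vector with $m_1\ge2$. For every size vector, the supremum of $OPT_{\rm new1}/OPT_{DH}$ over weighted graphs is at least $2-2/(m_{k-1}+1)$. Thus the factor 2 is asymptotically sharp for each $k$ and all fixed proportions of the parts. Triangle inequalities can give an unbounded gain.
- In Sect. 5 we consider the doubly nonnegative vector lifting bound. It satisfies (2) for equal sizes. For arbitrary sizes it is at most twice the bound (1) for $\lceil n/m_k\rceil$ equal parts. If $m_1-m_k\ge2$, it is not bounded by any multiple of $OPT_{DH}$ itself.
- In Sect. 5.1 we prove Povh's conjecture for $k=2$ and disprove it for every size vector with $n\ge2m_1+2$.

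### 1.1 Notation

We write $u$ and $J$ for the all-ones vector and matrix, and $M=\mathrm{Diag}(m)$. The relation $\succeq$ is the semidefinite order, and $\ge$ between matrices is entrywise. A symmetric matrix $V$ of order $kn$ has $n\times n$ blocks $V^{cd}$, and $\bar V=\sum_cV^{cc}$. For a symmetric matrix $Y$ with unit diagonal we put

$$\mathrm{cut}(Y)=\tfrac12\langle L,Y\rangle=\sum_{i<j}a_{ij}(1-Y_{ij}).$$

The function $\varphi(x)=2x-x^2/w$ is strictly increasing on $[0,w]$.

We write $\lambda\prec m$ for majorization [10]: after padding with zeros and sorting decreasingly, each partial sum of $\lambda$ is at most that of $m$, and the totals agree. The vector of eigenvalues of $Y$ is $\lambda(Y)$.

In Sects. 2 and 3 the sizes $m_c\ge1$ may be real numbers. This is needed for Theorem 10.

## 2 Semidefinite programming relaxations for GPP

### 2.1 The Donath–Hoffman bound and its strengthenings

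Let
$$\mathcal Y(m)=\{Y\succeq0:\ \mathrm{diag}(Y)=u,\ \lambda(Y)\prec m\}.$$
The following primal form of (1) is standard, compare [1, 7].

**Lemma 1** $OPT_{DH}=\min\{\mathrm{cut}(Y):Y\in\mathcal Y(m)\}$. *In particular $0\le OPT_{DH}\le w$.*

*Proof* The symmetric matrices $Y$ with $\lambda(Y)\prec m$ form a compact convex set $\mathcal K$, which is the convex hull of $\{XX^T:X\in\mathbb R^{n\times k},\ X^TX=M\}$, see [10]. By the Hoffman–Wielandt inequality [5], $\sum_cm_c\mu_c(C)=\min_{Y\in\mathcal K}\langle C,Y\rangle$ for every symmetric $C$.

We insert this in (1) and exchange the supremum and the minimum by the minimax theorem. The supremum over $d$ is finite only if $\mathrm{diag}(Y)$ is constant, and $\mathrm{trace}(Y)=n$ then forces $\mathrm{diag}(Y)=u$. The last claim follows from $L\succeq0$ and $I\in\mathcal Y(m)$. □

Povh [11] minimizes $\mathrm{cut}(\bar V)$ over matrices $V\succeq0$ of order $kn$, subject to some of the constraints

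$$\sum_c\frac1{m_c}V^{cc}\preceq I,\qquad \mathrm{trace}(V^{cd})=m_c\delta_{cd},\qquad \mathrm{diag}(\bar V)=u,\tag{3}$$
$$\langle J,V\rangle=n^2,\tag{4}$$
$$\mathrm{diag}(V^{cd})=0\quad(c\ne d).\tag{5}$$

With (3) alone the minimum is $OPT_{DH}$ [11, Theorem 3]. With (3)–(4) it is $OPT_{\rm new1}$, and with (3)–(5) it is $OPT_{\rm new2}$. To treat several bounds at once, we denote by $OPT_+$ the minimum under (3)–(5) and $\bar V\ge0$.

### 2.2 Vector partitions

We need these constraints in terms of Gram vectors, and for items of unequal weight.

Let $\omega\in\mathbb R^N$ have positive entries with sum $n$. A *vector partition of $\omega$* consists of a unit vector $y_0$ and vectors $y_{ic}$ ($i\le N$, $c\le k$) in a Euclidean space such that

$$\sum_cy_{ic}=y_0\quad\text{for all } i,\tag{P1}$$
$$\langle y_{ic},y_{id}\rangle=0\quad\text{for all } i\text{ and } c\neq d,\tag{P2}$$
$$\sum_i\omega_iy_{ic}=m_cy_0\quad\text{for all } c.\tag{P3}$$

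We call it *contractive* if also

$$\sum_c\frac1{m_c}\Big\|\sum_ig_iy_{ic}\Big\|^2\le\sum_i\frac{g_i^2}{\omega_i}\quad\text{for all } g\in\mathbb R^N.\tag{P4}$$

Its *kernel* is the matrix $K_{ij}=\sum_c\langle y_{ic},y_{jc}\rangle$. From (P1) and (P2) we get

$$\|y_{ic}\|^2=\langle y_{ic},y_0\rangle,\qquad K_{ii}=1.\tag{6}$$

For $\omega=u$, the Gram matrix $V^{cd}_{ij}=\langle y_{ic},y_{jd}\rangle$ satisfies $\bar V=K$. The Wolkowicz–Zhao bound $OPT_{WZ}$, called PRGP in [11], is the minimum of $\mathrm{cut}(K)$ over all vector partitions of $u$. In the language of [18], (P1) and (P3) describe the minimal face and (P2) is the gangster constraint.

The next lemma uses the same equality cases as the proof of [11, Lemma 4].

**Lemma 2** *Let $V$ be the Gram matrix of vectors $y_{ic}$ ($i\le n$, $c\le k$).*

(a) *If $V$ satisfies (3)–(4), then (P1), (P3) and (P4) hold for $\omega=u$ and some unit vector $y_0$. Moreover,*
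$$\bar V\in\mathcal Y(m),\qquad k\bar V\succeq J,\qquad\langle J,\bar V\rangle=\sum_cm_c^2,\qquad(\bar Vu)_i=\sum_cm_c\langle y_{ic},y_0\rangle.\tag{7}$$
*For equal sizes the last equation reads $\bar Vu=\frac nku$.*

(b) *$V$ satisfies (3)–(5) if and only if the $y_{ic}$ form a contractive vector partition of $u$.*

*Proof* (a) For $\omega=u$, condition (P4) is the first constraint in (3). Put $r_i=\sum_cy_{ic}$ and $y_0=\frac1n\sum_ir_i$. Then $\|y_0\|=1$ by (4), and $\sum_i\|r_i\|^2=\sum_{c,d}\mathrm{trace}(V^{cd})=n$. Hence $\sum_i\|r_i-y_0\|^2=0$, which is (P1).

Put $\sigma_c=\sum_iy_{ic}$. We have $\sum_c\sigma_c=ny_0$, and (P4) with $g=u$ gives $\sum_c\|\sigma_c\|^2/m_c\le n$. Therefore
$$\sum_c\frac{\|\sigma_c-m_cy_0\|^2}{m_c}\le n-2n+n=0,$$
which is (P3). The two equations in (7) follow from (P3). By (P1) and the Cauchy–Schwarz inequality,
$$g^TJg=\Big\|\sum_c\sum_ig_iy_{ic}\Big\|^2\le k\,g^T\bar Vg.$$

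Finally, let $\Pi$ be an orthogonal projection of rank $j\le k$. By (3), the numbers $t_c=\langle\Pi,V^{cc}\rangle/m_c$ lie in $[0,1]$ and have sum at most $j$. So $\langle\Pi,\bar V\rangle=\sum_cm_ct_c\le m_1+\dots+m_j$. Since $\bar V\succeq0$ has trace $n$, this gives $\lambda(\bar V)\prec m$.

(b) Constraint (5) is (P2), so necessity follows from (a). Conversely, (6) and (P3) give $\mathrm{diag}(\bar V)=u$ and $\mathrm{trace}(V^{cc})=m_c$. The other traces vanish by (P2), the matrix inequality is (P4), and (4) follows from (P1). □

## 3 An upper estimate for the semidefinite bounds

### 3.1 Squaring theorem

We want to turn an arbitrary $Y\in\mathcal Y(m)$ into a contractive vector partition. We start from the familiar idea of replacing a unit vector $v$ by $vv^T$, which squares all inner products (see for example Lovász [9]). By itself this does not give (P1)–(P3), and $Y$ may have any rank. The following lemma combines squaring with a given vector partition of the *eigenvalues*, and preserves all four conditions.

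**Lemma 3** *Let $\omega\in\mathbb R^N$ and $\lambda\in\mathbb R^r$ be positive vectors with sum $n$. Let $v_1,\dots,v_N\in\mathbb R^r$ be unit vectors with*
$$\sum_i\omega_iv_iv_i^T=\mathrm{Diag}(\lambda).\tag{8}$$
*If $\lambda$ has a contractive vector partition with kernel $R$, then $\omega$ has a contractive vector partition with kernel*
$$K_{ij}=\langle v_i,v_j\rangle^2+\sum_{\alpha<\beta}R_{\alpha\beta}\,(v_{i\alpha}v_{j\beta}-v_{i\beta}v_{j\alpha})^2.\tag{9}$$

*Proof* Let $z_0,z_{\alpha c}$ be the given partition, lying in a space $H$. We work in the orthogonal sum of $H$ and one further copy of $H$ for each pair $\alpha<\beta$. Put $y_0=(z_0;0)$ and

$$y_{ic}=\Big(\sum_\alpha v_{i\alpha}^2z_{\alpha c}\ ;\ \big(v_{i\alpha}v_{i\beta}(z_{\alpha c}-z_{\beta c})\big)_{\alpha<\beta}\Big).\tag{10}$$

*Condition (P1).* When we sum (10) over $c$, the first component becomes $\|v_i\|^2z_0=z_0$, and the others vanish.

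*Condition (P2).* For a probability vector $q$ and vectors $A_\alpha,B_\alpha\in H$ we have the covariance identity
$$\Big\langle\sum_\alpha q_\alpha A_\alpha,\sum_\alpha q_\alpha B_\alpha\Big\rangle+\sum_{\alpha<\beta}q_\alpha q_\beta\langle A_\alpha-A_\beta,B_\alpha-B_\beta\rangle=\sum_\alpha q_\alpha\langle A_\alpha,B_\alpha\rangle.$$
With $q_\alpha=v_{i\alpha}^2$ it gives $\langle y_{ic},y_{id}\rangle=\sum_\alpha v_{i\alpha}^2\langle z_{\alpha c},z_{\alpha d}\rangle$, which is zero for $c\ne d$.

*Condition (P3).* By the diagonal part of (8), the first component of $\sum_i\omega_iy_{ic}$ is $\sum_\alpha\lambda_\alpha z_{\alpha c}=m_cz_0$. The other components vanish by the off-diagonal part of (8).

*Condition (P4).* Given $g\in\mathbb R^N$, put $F=\sum_ig_iv_iv_i^T$. Then
$$\sum_ig_iy_{ic}=\Big(\sum_\alpha F_{\alpha\alpha}z_{\alpha c}\ ;\ \big(F_{\alpha\beta}(z_{\alpha c}-z_{\beta c})\big)_{\alpha<\beta}\Big).$$
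We apply (P4) for the $z_{\alpha c}$ to each component separately and obtain
$$\sum_c\frac1{m_c}\Big\|\sum_ig_iy_{ic}\Big\|^2\le\sum_\alpha\frac{F_{\alpha\alpha}^2}{\lambda_\alpha}+\sum_{\alpha<\beta}F_{\alpha\beta}^2\Big(\frac1{\lambda_\alpha}+\frac1{\lambda_\beta}\Big)=\sum_{\alpha,\beta}\frac{F_{\alpha\beta}^2}{\lambda_\alpha}.$$
By (8), the vectors $\phi_\alpha=(\sqrt{\omega_i/\lambda_\alpha}\,v_{i\alpha})_i$ are orthonormal in $\mathbb R^N$. For $\psi_\beta=(g_iv_{i\beta}/\sqrt{\omega_i})_i$ we have $\langle\phi_\alpha,\psi_\beta\rangle=F_{\alpha\beta}/\sqrt{\lambda_\alpha}$. Bessel's inequality therefore bounds the last sum by
$$\sum_\beta\|\psi_\beta\|^2=\sum_i\frac{g_i^2}{\omega_i}.$$

*The kernel.* Since $\sum_c\|z_{\alpha c}-z_{\beta c}\|^2=2-2R_{\alpha\beta}$, definition (10) gives
$$K_{ij}=\sum_{\alpha,\beta}v_{i\alpha}^2v_{j\beta}^2R_{\alpha\beta}+2\sum_{\alpha<\beta}v_{i\alpha}v_{i\beta}v_{j\alpha}v_{j\beta}(1-R_{\alpha\beta}).$$
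We substitute $R_{\alpha\alpha}=1$. The terms without a factor $R_{\alpha\beta}$ then sum to $\langle v_i,v_j\rangle^2$. For $\alpha<\beta$, the coefficient of $R_{\alpha\beta}=R_{\beta\alpha}$ is $(v_{i\alpha}v_{j\beta}-v_{i\beta}v_{j\alpha})^2$. This is (9). □

If $R\ge0$, then (9) is at least $\langle v_i,v_j\rangle^2$. We obtain such an $R$ from the same lemma and the Schur–Horn theorem [6]. That theorem states that for $\lambda,\nu\in\mathbb R^r$ with $\lambda\prec\nu$, some real symmetric matrix has diagonal $\lambda$ and eigenvalues $\nu$.

**Theorem 4** *For every $Y\in\mathcal Y(m)$ there is a matrix $V\succeq0$ which satisfies (3)–(5) and*
$$\bar V_{ij}\ge Y_{ij}^2\qquad\text{for all } i,j.$$

*Proof* Let $\lambda_1,\dots,\lambda_r$ be the positive eigenvalues of $Y$. The spectral decomposition gives unit vectors $v_i\in\mathbb R^r$ with
$$Y_{ij}=\langle v_i,v_j\rangle,\qquad\sum_iv_iv_i^T=\mathrm{Diag}(\lambda).\tag{11}$$

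Since $\lambda\prec m$, the first $r$ entries of the padded vector $m$ have sum $n$, so $r\ge k$. By the Schur–Horn theorem there is $S\in\mathbb R^{r\times k}$ with $S^TS=I$ and $\mathrm{diag}(SMS^T)=\lambda$. Let $x_\alpha\in\mathbb R^k$ be row $\alpha$ of $SM^{1/2}$, divided by $\sqrt{\lambda_\alpha}$. These are unit vectors, and
$$\sum_\alpha\lambda_\alpha x_\alpha x_\alpha^T=\mathrm{Diag}(m).\tag{12}$$

The weight vector $m$ has a trivial vector partition in $\mathbb R$, namely $z_0=1$ and $z_{dc}=\delta_{dc}$. It satisfies (P4) with equality, and its kernel is $I$. By (12) and Lemma 3, $\lambda$ has a contractive vector partition with kernel $\langle x_\alpha,x_\beta\rangle^2$. By (11) and Lemma 3 again, $u$ has a contractive vector partition with kernel

$$K_{ij}=Y_{ij}^2+\sum_{\alpha<\beta}\langle x_\alpha,x_\beta\rangle^2(v_{i\alpha}v_{j\beta}-v_{i\beta}v_{j\alpha})^2\ \ge\ Y_{ij}^2.\tag{13}$$

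Its Gram matrix satisfies (3)–(5) by Lemma 2(b). □

**Theorem 5** *For all non-negative edge weights and all part sizes,*
$$OPT_{DH}\le OPT_{\rm new1}\le OPT_{\rm new2}\le OPT_+\le 2\,OPT_{DH}-\frac{OPT_{DH}^2}{w}.$$

*Proof* The first inequality follows from Lemmas 1 and 2(a), and the next two hold by definition. Let $Y\in\mathcal Y(m)$ be optimal in Lemma 1. The matrix $V$ from Theorem 4 is feasible for $OPT_+$. Since $a_{ij}\ge0$, the Cauchy–Schwarz inequality gives
$$OPT_+\le\sum_{i<j}a_{ij}(1-Y_{ij}^2)\le w-\frac1w\Big(\sum_{i<j}a_{ij}Y_{ij}\Big)^2=w-\frac{(w-OPT_{DH})^2}{w}.\tag{14}$$
The right-hand side equals $\varphi(OPT_{DH})$. □

*Remark 1* The estimate can be written as $1-OPT_+/w\ge(1-OPT_{DH}/w)^2$. So at best the added constraints square the upper bound on the uncut fraction of the weight. The first inequality in (14) holds for every $Y\in\mathcal Y(m)$. It can therefore be used to discard a relaxation of order $kn$ as too weak for pruning, without solving it.

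### 3.2 Other bounds from the literature

The matrix lifting bound of Sotirov [14], see also [17], is
$$OPT_{ML}=\min\Big\{\mathrm{cut}(Y):\ \mathrm{diag}(Y)=u,\ \langle J,Y\rangle=\sum_cm_c^2,\ kY\succeq J,\ Y\ge0\Big\}.$$
For equal sizes, the doubly nonnegative bound of Karisch and Rendl [7] and the projected bound of Rendl and Wolkowicz [12] are
$$OPT_{KR}=\min\Big\{\mathrm{cut}(Y):\ \mathrm{diag}(Y)=u,\ Yu=\tfrac nku,\ Y\succeq0,\ Y\ge0\Big\},$$
$$OPT_{RW}=\sup_{u^Td=0}\ \frac n{2k}\sum_{c=1}^{k-1}\mu_c\big(P^T(L+\mathrm{Diag}(d))P\big).$$
Here the columns of $P$ form an orthonormal basis of $u^\perp$. For $k=2$, $OPT_{RW}$ is Boppana's bound [2].

**Corollary 6** *For non-negative weights, $OPT_{WZ}$ and $OPT_{ML}$ are at most $\varphi(OPT_{DH})$. For equal sizes the same is true of $OPT_{KR}$ and $OPT_{RW}$.*

*Proof* Let $V$ be optimal for $OPT_+$. By Lemma 2, $V$ is feasible for $OPT_{WZ}$, and $\bar V$ is feasible for $OPT_{ML}$ and, with equal sizes, for $OPT_{KR}$.

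With equal sizes, (7) also gives $\bar V=\frac1kJ+PTP^T$, where $0\preceq T\preceq\frac nkI$ and $\mathrm{trace}(T)=(k-1)\frac nk$. For $u^Td=0$ and $C=P^T(L+\mathrm{Diag}(d))P$ we get
$$\langle L,\bar V\rangle=\langle C,T\rangle\ge\frac nk\sum_{c<k}\mu_c(C).$$
Thus each of the four bounds is at most $OPT_+$, and Theorem 5 applies. □

*Remark 2* Theorem 5 remains true if $\bar V$ is also required to be completely positive semidefinite [8], that is, a Gram matrix of positive semidefinite matrices. As in Tsirelson's construction [16], take anticommuting real symmetric involutions $\Gamma_1,\dots,\Gamma_r$ of order $2^r$ such that every non-empty product of distinct $\Gamma_\alpha$ has trace zero. For $W_i=\sum_\alpha v_{i\alpha}\,x_\alpha\otimes\Gamma_\alpha$ we have
$$W_i^TW_j=Y_{ij}I+\sum_{\alpha<\beta}\langle x_\alpha,x_\beta\rangle(v_{i\alpha}v_{j\beta}-v_{i\beta}v_{j\alpha})\Gamma_\alpha\Gamma_\beta.$$
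The terms on the right are pairwise orthogonal, so the kernel (13) equals $2^{-r}\langle W_iW_i^T,W_jW_j^T\rangle$.

## 4 Tightness of the estimate

From now on the sizes are integers. We use the following test, which is valid because every $m_c\ge1$.

(∗) A non-negative vector with sum $n$ is majorized by $m$ if, for some $h$, its first $h$ entries are $m_1,\dots,m_h$ and its other entries are at most 1.

**Theorem 7** *Let $2\le m_1\le q\le n-1$, and let $G$ consist of a star with $q$ edges of weight 1 and $n-q-1$ isolated vertices. Put $\tau=\sqrt{(m_1-1)/q}$. Then*
$$OPT_{DH}=q(1-\tau),\qquad OPT_+=q(1-\tau^2)=\varphi(OPT_{DH}).$$
*If $q=n-1$, then also $OPT_{\rm new2}=\varphi(OPT_{DH})$.*

*Proof* Assign a unit vector $e$ to the centre. To leaf $j$ assign $\tau e+\sqrt{1-\tau^2}\,s_j$, where the unit vectors $s_1,\dots,s_q\perp e$ form a regular simplex centred at the origin. To the isolated vertices assign further orthonormal vectors.

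The non-zero eigenvalues of the Gram matrix are $1+q\tau^2=m_1$, then $(q-m_1+1)/(q-1)\le1$ with multiplicity $q-1$, and a 1 for each isolated vertex. By (∗) this matrix lies in $\mathcal Y(m)$, so $OPT_{DH}\le q(1-\tau)$.

Now let $V$ satisfy (3)–(5), and let $i$ be the centre. By (6) and (7), $(\bar Vu)_i=\sum_cm_c\|y_{ic}\|^2\le m_1$. If $\bar V\ge0$, or if $q=n-1$, the sum of $\bar V_{ij}$ over the leaves $j$ is therefore at most $m_1-1$. Hence $\mathrm{cut}(\bar V)\ge q(1-\tau^2)$. Theorem 5 with $w=q$ gives
$$q(1-\tau^2)\le OPT_+\le\varphi(OPT_{DH})\le\varphi\big(q(1-\tau)\big)=q(1-\tau^2).$$
For $q=n-1$ the same chain holds with $OPT_{\rm new2}$ in place of $OPT_+$. All these inequalities are equalities, and $\varphi$ is strictly increasing. □

For $q=n-1$, the values $OPT_{DH}/w=1-\tau$ are dense in $[0,1]$ as $m$ varies. So $2x-x^2$ is the least continuous function of $x=OPT_{DH}/w$ which always bounds $OPT_{\rm new2}/w$. For $q=m_1$ we get $OPT_+/OPT_{DH}=1+\tau\ge2-1/m_1$.

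Next we show that the single equation (4) can already give nearly the full factor 2.

**Theorem 8** *For every size vector, the supremum of $OPT_{\rm new1}/OPT_{DH}$ over non-negatively weighted graphs with $OPT_{DH}>0$ is at least $2-2/(m_{k-1}+1)$. For $k=2$ a simple graph has at least this ratio.*

*Proof* Put $s=m_{k-1}$ and $t=m_k$. Let $G_\theta$ be the disjoint union of

- cliques $C_1,\dots,C_{k-2}$ of orders $m_1,\dots,m_{k-2}$, with edge weight $\theta$;
- a clique $C$ of order $s+1$, with edge weight 1;
- $t-1$ isolated vertices.

Consider the block diagonal matrix with blocks $J$ on each $C_c$, $(1-\frac1s)J+\frac1sI$ on $C$, and $I$ on the isolated vertices. The block on $C$ has the eigenvalue $s$ once and the eigenvalue $1/s$ another $s$ times. By (∗) the matrix lies in $\mathcal Y(m)$, so $OPT_{DH}\le(s+1)/2$ for every $\theta$.

We show that $\liminf_{\theta\to\infty}OPT_{\rm new1}\ge s$. The feasible set of (3)–(4) is compact, and $OPT_{\rm new1}\le OPT_{GPP}\le s$. Hence every limit point $V$ of optimal solutions has $\bar V_{ij}=1$ whenever $i$ and $j$ lie in the same $C_c$. Write $K=\bar V$. It suffices to prove
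$$\sum_{i<j,\ i,j\in C}(1-K_{ij})\ge s.\tag{15}$$

Let $\chi_c$ be the normalized indicator vector of $C_c$, so that $\chi_c^TK\chi_c=m_c$. Suppose that $\chi_1,\dots,\chi_{c-1}$ are eigenvectors of $K$. Since $\lambda(K)\prec m$, the largest eigenvalue of $K$ on their orthogonal complement is at most $m_c$. Thus $\chi_c$ is an eigenvector too, and by induction $K\chi_c=m_c\chi_c$ for all $c\le k-2$. The columns of $K$ indexed by $C_c$ are equal, so $K_{ij}=0$ for $j\in C_c$ and $i\notin C_c$.

Let $U$ be the set of the remaining $s+t$ vertices. By (7), the entries of the principal submatrix $K_U$ sum to $s^2+t^2$. Take $g\in\mathbb R^U$ with sum $\sigma$, and extend it by the value $\sigma/2$ at one vertex of each $C_c$ and by zero elsewhere. The inequality $kK\succeq J$ gives
$$g^TK_Ug+(k-2)\frac{\sigma^2}4\ge\frac{k\sigma^2}4.$$
So $2K_U-J\succeq0$, and this is the Gram matrix of unit vectors $\eta_i$, $i\in U$. They satisfy
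$$\Big\|\sum_{i\in U}\eta_i\Big\|^2=2(s^2+t^2)-(s+t)^2=(s-t)^2.$$
Removing the $t-1$ isolated vertices gives $\|\sum_{i\in C}\eta_i\|\le s-1$. The left side of (15) is therefore
$$\frac14\Big((s+1)^2-\Big\|\sum_{i\in C}\eta_i\Big\|^2\Big)\ge s.$$

By Theorem 5, $OPT_{DH}>0$ for large $\theta$, and the supremum is at least $2s/(s+1)$. For $k=2$ the graph is simple and does not depend on $\theta$. □

*Example 1* Simple graphs approach the factor 2 for every fixed $k$. For $G=K_n$ we have $\mathrm{cut}(Y)=\frac12(n^2-\langle J,Y\rangle)$, so $OPT_{\rm new1}=\frac12(n^2-\sum_cm_c^2)$ by (7). On $\mathcal Y(m)$ we have $\langle J,Y\rangle\le nm_1$. By (∗), equality is attained by the convex combination of $I$ and $J$ with largest eigenvalue $m_1$. Hence $OPT_{DH}=\frac12n(n-m_1)$.

For $m=(n-k+1,1,\dots,1)$ the ratio is $2-k/n$. The case $n=3$, $k=2$ is Example 1 of [11].

*Example 2* Theorem 5 does not extend to the triangle inequalities $\bar V_{ij}+\bar V_{jl}\le1+\bar V_{il}$. Take the cycle of even length $n\ge4$ and $m=(n/2,n/2)$. The matrix $Y_{ij}=\cos^2(\pi(i-j)/n)$ has non-zero eigenvalues $n/2,n/4,n/4$. Thus $OPT_{DH}\le n\sin^2(\pi/n)\le\pi^2/n$.

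With the triangle inequalities, $1-\bar V_{ij}$ is a semimetric. By (7) its sum over all pairs is $n^2/4$, so some pair has distance greater than $1/2$. The two paths between this pair give $\mathrm{cut}(\bar V)>1$.

## 5 The doubly nonnegative relaxation

Let $OPT_{DNN}$ be the minimum of $\mathrm{cut}(\bar V)$ over the vector partitions of $u$ whose whole Gram matrix $V$ is non-negative, see [3, 15]. For any vector partition of $u$, (P1), (P3) and (6) show that

$$Q=\sum_c\frac1{m_c}V^{cc}\quad\text{satisfies}\quad Q\succeq0,\quad Qu=u,\quad\mathrm{trace}(Q)=k.\tag{16}$$

If $V\ge0$, then $Q$ is doubly stochastic, so $Q\preceq I$ and the partition is contractive. Hence $OPT_+\le OPT_{DNN}$.

We need one more construction. Matrices of this product form also occur in the comparison of vector and matrix liftings for equal sizes [13].

**Lemma 9** *Let $Z\succeq0$ satisfy $\mathrm{diag}(Z)=u$ and $Zu=0$, and put $p=m/n$. Then*
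$$V^{cd}=p_cp_dJ+(p_c\delta_{cd}-p_cp_d)Z$$
*defines the Gram matrix of a vector partition of $u$, and $\mathrm{cut}(\bar V)=(1-\|p\|^2)\,\mathrm{cut}(Z)$.*

*Proof* Choose vectors $\eta_i$ with Gram matrix $Z$, and vectors $\xi_c$ with Gram matrix $\mathrm{Diag}(p)-pp^T\succeq0$. Then $\sum_i\eta_i=0$ and $\sum_c\xi_c=0$. Let $y_0$ be a unit vector orthogonal to all $\eta_i\otimes\xi_c$. The vectors $y_{ic}=p_cy_0+\eta_i\otimes\xi_c$ have Gram matrix $V$ and satisfy (P1)–(P3). Finally, $J-\bar V=(1-\|p\|^2)(J-Z)$. □

For an integer $2\le\ell\le n$, let $OPT_{DH}^{(\ell)}$ denote the bound (1) for $\ell$ parts of size $n/\ell$. This size need not be an integer.

**Theorem 10** *For non-negative weights and every integer $\ell$ with $n/m_k\le\ell\le n$,*
$$OPT_{DNN}\le\frac{1-\|p\|^2}{1-1/\ell}\,\varphi\big(OPT_{DH}^{(\ell)}\big)\le2\,OPT_{DH}^{(\ell)}.$$
*In particular, for equal sizes $OPT_{DH}\le OPT_{DNN}\le\varphi(OPT_{DH})$.*

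*Proof* We apply Theorem 5 and Lemma 2 with $\ell$ parts of size $n/\ell$. They give a matrix $K\ge0$ with unit diagonal such that
$$\ell K\succeq J,\qquad Ku=\frac n\ell u,\qquad\mathrm{cut}(K)\le\varphi\big(OPT_{DH}^{(\ell)}\big).$$
The matrix $Z=(\ell K-J)/(\ell-1)$ satisfies the assumptions of Lemma 9. Its entries lie in $[-1/(\ell-1),1]$, and $\mathrm{cut}(Z)=\mathrm{cut}(K)/(1-1/\ell)$.

Let $V$ be the matrix from Lemma 9. For $c\ne d$ we have $V^{cd}_{ij}=p_cp_d(1-Z_{ij})\ge0$. Since $\ell p_c\ge1$, we also have
$$V^{cc}_{ij}=p_c\big(p_c+(1-p_c)Z_{ij}\big)\ge p_c\,\frac{\ell p_c-1}{\ell-1}\ge0.$$
This proves the first inequality. The second follows from $\|p\|^2\ge1/k\ge1/\ell$. For equal sizes we take $\ell=k$. □

The case of equal sizes also follows from Corollary 6 and the known equality $OPT_{DNN}=OPT_{KR}$ [13]. In general, $OPT_{DH}^{(\ell)}$ cannot be replaced by $OPT_{DH}$.

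**Theorem 11** *If $m_1-m_k\ge2$, there is a simple graph with $OPT_{DH}=OPT_+=0$ and $OPT_{DNN}>0$.*

*Proof* Let $G$ be a disjoint union of cliques of orders $m_1-1,m_2,\dots,m_{k-1},m_k+1$. This vector is majorized by $m$. The block diagonal matrix with a block $J$ for each clique shows that $OPT_{DH}=0$, and Theorem 5 gives $OPT_+=0$.

Suppose that some vector partition has $V\ge0$ and $\mathrm{cut}(\bar V)=0$. Since $\sum_c\|y_{ic}-y_{jc}\|^2=2-2\bar V_{ij}$, we have $y_{ic}=y_{jc}$ whenever $i$ and $j$ lie in the same clique. Let $i$ lie in a clique $C$ with $|C|>m_k$, and let $m_c=m_k$. By (6) and (P3),
$$m_k\|y_{ic}\|^2=\sum_j\langle y_{ic},y_{jc}\rangle\ge|C|\,\|y_{ic}\|^2,$$
so $y_{ic}=0$.

Let $h$ be the number of parts of size $m_k$. Only $(h-1)m_k$ vertices lie in cliques of order at most $m_k$, and $\sum_c\|y_{ic}\|^2=1$ for each vertex. Hence
$$hm_k=\sum_{c:\,m_c=m_k}\ \sum_i\|y_{ic}\|^2\le(h-1)m_k,$$
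a contradiction. The minimum defining $OPT_{DNN}$ is attained, so it is positive. □

If we give all missing edges a small weight $\varepsilon$, then $OPT_{DNN}$ does not decrease, while $OPT_{DH}=O(\varepsilon)$. So the ratio is also unbounded on connected weighted graphs.

### 5.1 Comparison with the Wolkowicz–Zhao bound

By Lemma 2(b), the programs for $OPT_{\rm new2}$ and $OPT_{WZ}$ differ only in condition (P4). This allows us to decide the conjecture of [11] that their values are equal.

**Theorem 12** *We always have $OPT_{WZ}\le OPT_{\rm new2}$, with equality if $k=2$. If $n\ge2m_1+2$, there is a simple graph with $OPT_{WZ}=0$ and $OPT_{\rm new2}\ge OPT_{DH}\ge(m_1+1)/2$.*

*Proof* The inequality follows from Lemma 2(b). For $k=2$, the matrix $Q$ in (16) has the eigenvalue 1, and its other eigenvalues are non-negative with sum 1. So $Q\preceq I$, and (P4) is redundant.

Now let $n\ge2m_1+2$. Let $G$ consist of a clique of order $m_1+1$ and $N=n-m_1-1$ isolated vertices. Put $\tau=(m_1+1)/N\le1$. Assign one unit vector $e$ to all vertices of the clique. To the isolated vertices assign $-\tau e+\sqrt{1-\tau^2}\,s_j$, where the unit vectors $s_1,\dots,s_N\perp e$ form a regular simplex centred at the origin. These $n$ unit vectors sum to zero, and their Gram matrix $Z$ has $\mathrm{cut}(Z)=0$. Lemma 9 gives $OPT_{WZ}=0$.

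On the other hand, every $Y\in\mathcal Y(m)$ satisfies $Y\preceq m_1I$. Its entries on the clique therefore sum to at most $m_1(m_1+1)$, and $\mathrm{cut}(Y)\ge(m_1+1)/2$. □

For example, a triangle with three isolated vertices and $m=(2,2,2)$ refutes the conjecture. By Theorem 11 the conjecture also fails if sign constraints are included in the Wolkowicz–Zhao relaxation. In one row of [11, Table 1], PRGP exceeds $OPT_{\rm new2}$ by $0.035$. In view of Theorem 12, this is presumably due to solver tolerance.

## 6 Conclusions

For non-negative weights, the equations added in [11], even together with non-negativity of $\bar V$, can at most double the Donath–Hoffman bound. The exact limit is $2\,OPT_{DH}-OPT_{DH}^2/w$. The reason is that every feasible matrix of the eigenvalue relaxation can be squared and then completed, through the Schur–Horn theorem, to a feasible point of the larger program.

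A greater gain requires constraints of another kind. Triangle inequalities can give an unbounded gain. So can non-negativity of the whole lifted matrix when two sizes differ by at least two, but not when all sizes are equal. We do not know whether $OPT_{DNN}$ is bounded by an absolute constant times $OPT_{DH}$ in the remaining case $m_1-m_k=1$.
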